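# Near-optimal sample complexity of zeroth-order methods for constrained expectation-valued Lipschitz problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x)=\mathbb E[\tilde f(x,\omega)]$ be Lipschitz continuous, let $\mathcal X\subseteq\mathbb R^n$ be a product of closed convex sets, and let $f_\eta$ be the average of $f$ over balls of radius $\eta$. The sampled values have variance at most $\nu^2$, and the sample functions need not be continuous. In this setting, Shanbhag and Yousefian bound by order $\epsilon^{-4}$ the number of evaluations needed to bring the expected stationarity residual of $f_\eta$ below $\epsilon$. We prove two results for the same assumptions and residual. (i) Order $\epsilon^{-3}$ suffices. With initial gap $\Delta$ and small $\eta$, the bound is $\mathcal O(n^{5/2}\nu^2\Delta\,\eta^{-3}\epsilon^{-3})$. (ii) At high accuracy and in at least polylogarithmic dimension, this bound is optimal up to logarithmic factors, jointly in $n,\nu,\Delta,\eta,\epsilon$, even when $\mathcal X$ is a box. The method saves evaluations by searching local models exhaustively, so its arithmetic cost is exponential in $n$.

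## 1. Introduction

This paper concerns the problem
$$
\min_{x}\ f(x)\triangleq\mathbb E[\tilde f(x,\omega)]\quad\text{subject to}\quad x\in\mathcal X\triangleq\prod_{i=1}^b\mathcal X_i, \tag{1}
$$
where each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is closed and convex and $\sum_i n_i=n$. The function $f$ is $L_0$-Lipschitz, possibly nonsmooth and nonconvex, and is observed only through unbiased values of variance at most $\nu^2$. Following [1], we measure progress by the projected-gradient residual of the smoothed function $f_\eta$. Earlier work falls into three groups.

*(a) The smoothed residual under bounded variance.* Theorem 1 of Shanbhag and Yousefian [1] states bounds of $\mathcal O(\eta^{-1}\epsilon^{-2})$ block projections and $\mathcal O(\eta^{-2}\epsilon^{-4})$ evaluations. The powers of $\eta$ need care, since the noise term carries $\eta^{a-2}$ in that proof and $\eta^{2-a}$ in the statement. For fixed $\nu>0$ and small $\eta$, the standard mini-batch analysis [2] gives $\mathcal O(n^{5/2}\nu^2L_0\Delta\,\eta^{-3}\epsilon^{-4})$ evaluations. We know of no exponent of $1/\epsilon$ below four for this residual under these assumptions.

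*(b) Lipschitz sample functions.* Most later work assumes that each $\tilde f(\cdot,\omega)$ is Lipschitz and that one $\omega$ can be used at several points. Mini-batch schemes then still need order $\epsilon^{-4}$ evaluations [3, 4], while recursive variance reduction needs $\mathcal O(n^{3/2}\eta^{-1}\epsilon^{-3})$ [5, 6]. That gain comes from mean-square smoothness of the gradient estimator, which fails in the setting of [1].

*(c) Goldstein stationarity.* A weaker goal is to find a point where some convex combination of nearby generalized gradients has a small residual. Online-to-nonconvex conversion [7] achieves this with $\mathcal O(n\eta^{-1}\epsilon^{-3})$ evaluations of Lipschitz samples [8], and has been extended to constraints [9, 10]. Liu et al. [11] treat this criterion without Lipschitz samples, and [12, 13] give lower bounds. These methods do not make the residual of $f_\eta$ small at the returned point.

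*Motivation.* The gradient $\nabla f_\eta(x)$ is an integral over a sphere. Spheres with different centers have essentially no points in common, so gradient samples cannot be transferred between iterates. Values of $f_\eta$ are integrals over balls, and these overlap substantially when the centers are within $\eta/\sqrt n$ of each other. One batch of order $\epsilon^{-2}$ samples can therefore locate a decrease of order $\epsilon$, where a gradient step gains only order $\epsilon^2$. Once no such decrease remains, order $1/\epsilon$ gradient steps finish the computation.

> **Goal.** Determine how many noisy evaluations are needed to make the residual of $f_\eta$ small when only the mean $f$ is Lipschitz.

*Contributions.*

(i) *Rate and complexity guarantees.* Theorem 1 attains expected residual $\epsilon$ with
$$
\mathcal O\left(\Big(\frac{\sqrt n\,\Delta}{\eta}+L_0\Big)\Big(nL_0^2+\frac{n^2\nu^2}{\eta^2}\Big)\frac1{\epsilon^3}\right) \tag{2}
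$$
evaluations. For small $\eta$, this improves the mini-batch bound by the factor $L_0/\epsilon$. The guarantee holds for every residual parameter at once. Unlike the bound in [1], it involves neither $b$ nor $\sup f$. With $\bar n\triangleq\max_i n_i$, the method uses $\mathcal O(\eta^{-1}\epsilon^{-(\bar n+1)/2})$ block projections. This is fewer than in [1] for $\bar n\le2$, the same order for $\bar n=3$, and more for larger blocks.

(ii) *A matching lower bound.* Theorem 2 shows that $\tilde\Omega(n^{5/2}\nu^2\Delta\,\eta^{-3}\epsilon^{-3})$ evaluations are necessary. It allows unlimited computation, queries anywhere in $\mathbb R^n$, and arbitrary reuse of samples.

Several ingredients are borrowed. Reuse of samples by reweighting appears for Gaussian smoothing with gradient oracles in [14, 15]. Median-of-means estimation [16] and chaining [17] are standard. Passing from near-minimality to stationarity is the idea of Ekeland's principle [18], and our inner polytopes follow [19]. The lower bound uses the sequential hiding of [20] and, like [12, 13], charges an estimation cost to each stage. Its stages follow the classical pebbling of a binary tree; other recursive constructions appear in [13].

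**Notation.** $\mathbb B$ and $\mathbb S$ are the Euclidean unit ball and sphere. $\Pi_{\mathcal X}$ is the projection, $\mathcal N_{\mathcal X}$ is the normal cone, and $[t]_+=\max\{t,0\}$. A $\delta$-net of a set is a subset that comes within $\delta$ of each of its points. The letter $C\ge1$ denotes an absolute constant that may change between occurrences.

## 2. Smoothing and stationarity measures

Let $u$ and $v$ be uniform on $\mathbb B$ and $\mathbb S$, and define $h_\eta(x)\triangleq\mathbb E[h(x+\eta u)]$. Write $\partial_\eta h(x)$ for the convex hull of the Clarke generalized gradients of $h$ on $x+\eta\mathbb B$.

**Lemma 1 (Known properties of smoothing).** Let $h$ be $L_0$-Lipschitz on $\mathbb R^n$.

(i) ([3], [4, Lemma 2.4 and Prop. 2.5]) The function $h_\eta$ is $C^1$ and $L_0$-Lipschitz, its gradient is $(\sqrt nL_0/\eta)$-Lipschitz, and
$$
\nabla h_\eta(x)=\mathbb E[\nabla h(x+\eta u)]=\tfrac n\eta\,\mathbb E[h(x+\eta v)v]\in\partial_\eta h(x).
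$$

(ii) (Concentration on the sphere; see [17]) For $a\in\mathbb R^n$, both $\mathbb Ee^{a^Tu}$ and $\mathbb Ee^{a^Tv}$ are at most $e^{\|a\|^2/(2n)}$. The $L^8$ norm of $h(x+\eta v)-\mathbb E h(x+\eta v)$ is at most $CL_0\eta/\sqrt n$.

If $f$ is Lipschitz only on $\mathcal X+\eta\mathbb B$, we apply Lemma 1 to an $L_0$-Lipschitz extension. On $\mathcal X$, neither $f_\eta$ nor $\nabla f_\eta$ depends on the extension. We put $f_\eta^*\triangleq\inf_{\mathcal X}f_\eta$.

**Definition 1 (Residuals).** For $x\in\mathcal X$ and $\beta>0$, let
$$
G_{\eta,\beta}(x)\triangleq\beta\big(x-\Pi_{\mathcal X}[x-\beta^{-1}\nabla f_\eta(x)]\big),\qquad
\mathcal R_\eta(x)\triangleq\operatorname{dist}\big(0,\nabla f_\eta(x)+\mathcal N_{\mathcal X}(x)\big).
$$

The first is the residual of [1]. The second dominates it, as shown next. By Lemma 1, $\mathcal R_\eta(x)$ also dominates $\operatorname{dist}(0,\partial_\eta f(x)+\mathcal N_{\mathcal X}(x))$.

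**Lemma 2 (Comparison of residuals).** Let $x\in\mathcal X$ and $\beta>0$.

(i) $\|G_{\eta,\beta}(x)\|\le\mathcal R_\eta(x)$.

(ii) If $x^+=\Pi_{\mathcal X}[x-\beta^{-1}(\nabla f_\eta(x)+e)]$, then $\mathcal R_\eta(x^+)\le(\beta+\sqrt nL_0/\eta)\|x^+-x\|+\|e\|$.

(iii) If $x+td\in\mathcal X$ for some $t>0$, then $\mathcal R_\eta(x)\|d\|\ge-\nabla f_\eta(x)^Td$.

*Proof.* For $\zeta\in\mathcal N_{\mathcal X}(x)$ we have $x=\Pi_{\mathcal X}[x+\zeta/\beta]$, so nonexpansiveness gives (i). For (ii), use $\beta(x-x^+)-\nabla f_\eta(x)-e\in\mathcal N_{\mathcal X}(x^+)$ and Lemma 1(i). Part (iii) follows from $\zeta^Td\le0$ for $\zeta\in\mathcal N_{\mathcal X}(x)$. ∎

## 3. A two-phase zeroth-order algorithm

We state the assumptions, describe the method, and then bound its estimation errors.

**Assumption 1 (Problem data).** Each $\mathcal X_i$ is nonempty, closed, and convex. On $\mathcal X+\eta\mathbb B$, the function $f$ is $L_0$-Lipschitz, $\mathbb E[\tilde f(x,\omega)]=f(x)$, and $\mathbb E[(\tilde f(x,\omega)-f(x))^2]\le\nu^2$.

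**Assumption 2 (Sampling).** All random draws made by the method are mutually independent.

Set
$$
r\triangleq\frac{\eta}{2\sqrt n},\qquad\sigma^2\triangleq\nu^2+L_0^2r^2 .
$$
A *sample* is a tuple $(v,v',\tau,\omega)$, where $v,v'$ are uniform on $\mathbb S$ and $\tau$ has density $(1+\tau)^{-2}$ on $(0,\infty)$. Given a center $x\in\mathcal X$, put $z=x+\eta\tau^{1/n}v$. For $y,y'\in\mathcal X\cap(x+r\mathbb B)$, define
$$
Z(y,y')\triangleq(1+\tau)^2\big(\mathbf 1_{\|z-y\|\le\eta}-\mathbf 1_{\|z-y'\|\le\eta}\big)\big(\tilde f(z,\omega)-\tilde f(x+\eta v',\omega)\big).
$$
The same two evaluations serve all pairs $(y,y')$. If $z$ is farther than $\eta$ from all the points in use, then $Z=0$ and no evaluation is made. Thus all queries lie in $\mathcal X+\eta\mathbb B$. We also use the gradient estimator
$$
g(y)\triangleq\tfrac n\eta\big(\tilde f(y+\eta v,\omega)-\tilde f(y+\eta v',\omega)\big)v .
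$$

---

**Algorithm 1. Local model search followed by projected gradient steps**

**Input:** $x_0\in\mathcal X$, an integer $K\ge1$, and $\alpha\in(0,1]$. Set
$$
M=\Big\lceil\frac{\sigma^2}{(\alpha L_0r)^2}\Big\rceil,\quad J=\lceil\log_2(2/\alpha)\rceil,\quad\delta=\alpha^{1/2}b^{-1/4},\quad S=\lceil1/\alpha\rceil,\quad\gamma=\frac r{2L_0}.
$$

**Phase I.** For $k=0,\dots,K-1$, with center $x=x_k$:

1. For each block $i$, project onto $\mathcal X_i$ a $\delta r$-net of the sphere of radius $3r$ about $x^{(i)}$. Let $Q_i$ be the convex hull of these projections and $x^{(i)}$, and let $Q=\prod_iQ_i$.
2. Let $Y$ be the image under $\Pi_Q$ of a finite $\alpha r$-net of $x+r\mathbb B$. Put $Y_0=\{x\}$. For $1\le j\le J$, let $Y_j$ be a maximal $2^{-j}r$-separated subset of $Y$, and let $\pi_j$ send each point of $Y_j$ to a nearest point of $Y_{j-1}$.
3. Put $D_0(x)=0$. For $j=1,\dots,J$, draw $\ell_j=2(j+1)n+1$ batches of $N_j=\lceil2^{-j/2}M\rceil$ samples. For each $y\in Y_j$, let $D_j(y)$ be $D_{j-1}(\pi_jy)$ plus the median of the $\ell_j$ batch averages of $Z(y,\pi_jy)$.
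4. Choose $x_{k+1}\in\arg\min_{y\in Y_J}D_J(y)$.

**Phase II.** Draw $y_0$ uniformly from $x_0,\dots,x_{K-1}$. For $t=0,1,\dots$, average $nM$ samples of $g(y_t)$, let $\hat g_t$ be the projection of this average onto $L_0\mathbb B$, and set $y_{t+1}=\Pi_{\mathcal X}[y_t-\gamma\hat g_t]$. Stop at the first index $t^*$ with $t^*=S$ or $\|y_{t^*}-y_0\|>r/2$.

**Return** $\hat x$, drawn uniformly from $y_1,\dots,y_{t^*}$.

---

The nets are translates of fixed nets, and ties are broken in a fixed order. By a volume comparison, the net for block $i$ can be taken to have at most $2n_i(7/\delta)^{n_i-1}$ points, and $|Y_j|\le(1+2^{j+1})^n\le2^{\ell_j}$.

**Lemma 3 (The candidate set).** Each $Y_j$ lies in $\mathcal X\cap(x+r\mathbb B)$, and $Y_J$ is a $3\alpha r$-net of that set.

*Proof.* Translate so that $x=0$. The inclusion holds because $0\in Q\subseteq\mathcal X$.

We claim that $\operatorname{dist}(y,Q_i)\le\delta^2r/4$ for $y\in\mathcal X_i\cap r\mathbb B$. It suffices to find, for each unit vector $a$, a point $q\in Q_i$ with $a^Tq\ge a^Ty-\delta^2r/4$. Let $p$ maximize $a^Tp$ over $\mathcal X_i\cap2r\mathbb B$. Since $0\in\mathcal X_i$ is interior to the ball, we can write $a=\zeta+\mu p$, where $\zeta\in\mathcal N_{\mathcal X_i}(p)$, $\mu\ge0$, and $\mu=0$ unless $\|p\|=2r$. Also $\zeta^Tp\ge0$, so $\|\zeta\|\le1$.

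If $\zeta=0$, then $p=2ra$, so the projection of $3ra$ is within $r$ of $3ra$. The projection $q$ of a net point nearest to $3ra$ therefore satisfies $a^Tq\ge2r-\delta r\ge a^Ty$.

If $\zeta\ne0$, choose $t\ge r$ so that $w=p+t\zeta/\|\zeta\|$ has norm $3r$. Let $w'$ be a net point within $\delta r$ of $w$, and let $q=\Pi_{\mathcal X_i}[w']$. Since $\Pi_{\mathcal X_i}[w]=p$, we have $\|q-p\|\le\delta r$. The inequality $(w'-q)^T(p-q)\le0$ gives
$$
t\,\zeta^T(p-q)/\|\zeta\|\le\delta r\|p-q\|-\|p-q\|^2\le\delta^2r^2/4 .
$$
Hence $\zeta^Tq\ge\zeta^Tp-\delta^2r/4\ge\zeta^Ty-\delta^2r/4$. If $\mu>0$, then also $p^Tq\ge2r^2\ge p^Ty$. This proves the claim.

Every point of $\mathcal X\cap r\mathbb B$ is thus within $\sqrt b\,\delta^2r/4\le\alpha r$ of $Q$. By nonexpansiveness it is within $2\alpha r$ of $Y$, and so within $3\alpha r$ of $Y_J$. ∎

**Lemma 4 (Bias and moments of $Z$ and $g$).** Let Assumptions 1 and 2 hold.

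(i) $\mathbb E Z(y,y')=f_\eta(y)-f_\eta(y')$ and $\mathbb E Z(y,y')^2\le C\sigma^2\|y-y'\|/r$.

(ii) For $y\in\mathcal X$, $\mathbb Eg(y)=\nabla f_\eta(y)$ and $\mathbb E\|g(y)\|^2\le Cn\sigma^2/r^2$.

*Proof.* (i) Let $V$ be the volume of $\eta\mathbb B$, and write $\tau(z)=(\|z-x\|/\eta)^n$. In polar coordinates, $z$ has density $V^{-1}(1+\tau(z))^{-2}$. The factor $(1+\tau)^2$ therefore turns the expectation over $z$ into a Lebesgue integral divided by $V$. The term involving $x+\eta v'$ contributes zero because the two balls have equal volume. This gives the mean.

Given $z$, the last factor of $Z$ has second moment at most
$$
q(z)\triangleq4\nu^2+\mathbb E_{v'}\big(f(z)-f(x+\eta v')\big)^2 .
$$
So $\mathbb EZ^2$ is at most $V^{-1}$ times the integral of $(1+\tau)^2q$ over the symmetric difference of the two balls. Put $y_s=y+s(y'-y)$. Each point of the symmetric difference lies on $y_s+\eta\mathbb S$ for some $s\in[0,1]$. At the point $y_s+\eta v$, this sphere moves with normal speed $|v^T(y'-y)|$. Its area is $nV/\eta$, so the area formula gives
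$$
\mathbb EZ^2\le\frac n\eta\int_0^1\mathbb E_v\Big[\big(1+\tau(y_s+\eta v)\big)^2\,q(y_s+\eta v)\,|v^T(y'-y)|\Big]ds .
$$

We bound the three factors. Let $d=y_s-x$, so that $\|d\|\le r$. First,
$$
\tau(y_s+\eta v)=\big(1+2v^Td/\eta+\|d\|^2/\eta^2\big)^{n/2}\le\exp\big(nv^Td/\eta+1/8\big).
$$
By Lemma 1(ii), its eighth moment is at most $e^9$, so the first factor has $L^4$ norm at most $C$. Second,
$$
q(y_s+\eta v)\le4\nu^2+2L_0^2r^2+2\,\mathbb E_{v'}\big(f(x+\eta v)-f(x+\eta v')\big)^2,
$$
which has $L^4$ norm at most $C\sigma^2$, again by Lemma 1(ii). The third factor has $L^2$ norm $\|y-y'\|/\sqrt n$. Hölder's inequality and $\sqrt n/\eta=1/(2r)$ complete the proof.

(ii) The mean follows from Lemma 1(i) and $\mathbb Ev=0$. By Lemma 1(ii), the second moment is at most $C\sigma^2n^2/\eta^2$. ∎

The variance in (i) is only linear in $\|y-y'\|$. This is too weak for useful difference quotients, but it controls values uniformly with no logarithmic loss.

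**Lemma 5 (Uniform model error).** Conditionally on the center $x$,
$$
\mathbb E\max_{y\in Y_J}\big|D_J(y)-(f_\eta(y)-f_\eta(x))\big|\le C\alpha L_0r .
$$

*Proof.* For $y\in Y_j$ we have $\|y-\pi_jy\|\le2^{1-j}r$. By Lemma 4, a batch average at level $j$ has variance at most $V_j\triangleq C2^{-j/2}(\alpha L_0r)^2$.

Let $t\ge4\sqrt{V_j}$. A median errs by more than $t$ only if at least half of its batches do. By Chebyshev's inequality and independence, this has probability at most $2^{\ell_j}(V_j/t^2)^{\ell_j/2}$. Since $|Y_j|\le2^{\ell_j}$, the largest error at level $j$ exceeds $t$ with probability at most
$$
\big(4\sqrt{V_j}/t\big)^{\ell_j}\le16V_j/t^2 .
$$
Its expectation is therefore at most $8\sqrt{V_j}$. The true increments telescope along $y,\pi_Jy,\dots,x$, and $\sum_j8\sqrt{V_j}\le C\alpha L_0r$. ∎

## 4. Rate and complexity analysis

The two phases are linked by the local gap
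$$
\Gamma(x)\triangleq f_\eta(x)-\min\{f_\eta(y):y\in\mathcal X,\ \|y-x\|\le r\}.
$$
Throughout this section, Assumptions 1 and 2 hold, and $\Delta>0$ satisfies $f_\eta(x_0)-f_\eta^*\le\Delta$. One may take $\Delta=f(x_0)-\inf_{\mathcal X}f+2L_0\eta$.

**Lemma 6 (Phase I).** $\mathbb E\,\Gamma(y_0)\le\Delta/K+C\alpha L_0r$.

*Proof.* Let $E_k$ be the maximum in Lemma 5 at iteration $k$. By the choice of $x_{k+1}$ and Lemma 3,
$$
f_\eta(x_{k+1})\le\min_{Y_J}f_\eta+2E_k\le f_\eta(x_k)-\Gamma(x_k)+3\alpha L_0r+2E_k .
$$
Sum over $k$, take expectations, and divide by $K$. ∎

**Lemma 7 (Phase II).** $\mathbb E[\mathcal R_\eta(\hat x)\mid y_0]\le12\,\Gamma(y_0)/r+C\alpha L_0$.

*Proof.* Put $e_t=\hat g_t-\nabla f_\eta(y_t)$ and $a_t=\|y_{t+1}-y_t\|/\gamma$. Projection onto $L_0\mathbb B$ does not increase the gradient error. Lemma 4(ii) therefore bounds the conditional mean of $\|e_t\|^2$ by $C\alpha^2L_0^2$.

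Each step has length at most $\gamma L_0=r/2$, so $\|y_{t^*}-y_0\|\le r$. Since $\nabla f_\eta$ is $1/(4\gamma)$-Lipschitz, the descent lemma and the projection inequality give
$$
f_\eta(y_{t+1})-f_\eta(y_t)\le-\gamma a_t^2+\gamma a_t\|e_t\|+\tfrac\gamma8a_t^2\le-\tfrac{3\gamma}8a_t^2+\tfrac\gamma2\|e_t\|^2 .
$$
The total decrease is at most $\Gamma(y_0)$. Hence $W\triangleq\sum_{t<t^*}(a_t^2+\|e_t\|^2)$ is at most $3\Gamma(y_0)/\gamma+3\sum_{t<t^*}\|e_t\|^2$. As $t^*\le2/\alpha$,
$$
\mathbb E[W\mid y_0]\le6L_0\Gamma(y_0)/r+C\alpha L_0^2. \tag{3}
$$

Lemma 2(ii) gives $\mathcal R_\eta(y_{t+1})\le\frac54a_t+\|e_t\|$. By the Cauchy–Schwarz inequality,
$$
\frac1{t^*}\sum_{t=1}^{t^*}\mathcal R_\eta(y_t)\le2\sqrt{W/t^*}.
$$
If $t^*=S$, the right side is at most $2\sqrt{\alpha W}\le W/L_0+\alpha L_0$. Otherwise $\gamma\sum_{t<t^*}a_t>r/2$, so $t^*W\ge L_0^2$, and the right side is at most $2W/L_0$. In both cases it is at most $2W/L_0+\alpha L_0$. Now apply (3). ∎

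**Theorem 1 (Rate and complexity of Algorithm 1).** Let Assumptions 1 and 2 hold, and let $f_\eta(x_0)-f_\eta^*\le\Delta$.

(i) There is an absolute constant $C_1\ge1$ such that
$$
\mathbb E\Big[\sup_{\beta>0}\|G_{\eta,\beta}(\hat x)\|\Big]\le\mathbb E[\mathcal R_\eta(\hat x)]\le\frac{24\sqrt n\,\Delta}{\eta K}+C_1\alpha L_0 .
$$

(ii) Let $0<\epsilon\le L_0$, $K=\lceil48\sqrt n\Delta/(\eta\epsilon)\rceil$, and $\alpha=\epsilon/(2C_1L_0)$. Then $\mathbb E[\mathcal R_\eta(\hat x)]\le\epsilon$, and the following hold on every run.

(ii-1) The number of projections onto component sets is at most
$$
CbL_0/\epsilon+2nK\big(C\sqrt b\,L_0/\epsilon\big)^{(\bar n-1)/2}.
$$

(ii-2) The number of function evaluations is at most
$$
C\Big(\frac{\sqrt n\,\Delta}\eta+L_0\Big)\Big(nL_0^2+\frac{n^2\nu^2}{\eta^2}\Big)\frac1{\epsilon^3}.
$$

*Proof.* Part (i) follows from Lemmas 2(i), 6, and 7, and it gives the accuracy claim in (ii).

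Phase I uses at most $K\sum_i2n_i(7/\delta)^{n_i-1}$ projections onto component sets, and Phase II uses at most $bS$. This proves (ii-1).

One iteration of Phase I uses at most $2\sum_j\ell_jN_j\le Cn(M+J^2)$ evaluations. This is at most $CnM$, because $M\ge\alpha^{-2}$. Phase II uses at most $2SnM$ evaluations. Part (ii-2) follows from
$$
K+S\le\frac C\epsilon\Big(\frac{\sqrt n\,\Delta}\eta+L_0\Big),\qquad nM\le\frac C{\epsilon^2}\Big(nL_0^2+\frac{n^2\nu^2}{\eta^2}\Big).\qquad∎
$$

**Remark 1.** (i) If $\eta\le\sqrt n\min\{\nu,\Delta\}/L_0$, the sample bound is $\mathcal O(n^{5/2}\nu^2\Delta\,\eta^{-3}\epsilon^{-3})$. (ii) The proofs are unchanged if the two evaluations in a sample use independent copies of $\omega$, so one-point feedback is enough. (iii) Steps 2–4 can enumerate $(CL_0/\epsilon)^n$ candidates. Theorem 1 bounds oracle calls and does not give a running time polynomial in $n$.

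## 5. A matching lower bound

In this section, an algorithm is any randomized procedure that knows $\mathcal X$ and all parameters. It adaptively selects points $z\in\mathbb R^n$ and indices $j$, observes $\tilde f(z,\omega_j)$ for i.i.d. $\omega_1,\omega_2,\dots$, and returns $\hat x\in\mathcal X$. Symbols internal to Algorithm 1 are reused with new meanings.

Fix $L_0,\nu,\eta,\Delta,\epsilon>0$. For a sufficiently large absolute constant $C_0$, put
$$
\theta\triangleq C_0\ln\Big(2+n+\frac{\Delta+\nu}{\eta\epsilon}\Big),
$$
and suppose that
$$
n\ge\theta^8,\qquad\epsilon\le\min\Big\{\frac{L_0}{\theta^4\sqrt n},\ \frac{\sqrt n\,\Delta}{\theta^{10}\eta}\Big\}. \tag{4}
$$
We use without further comment that $\theta$ exceeds any required absolute constant.

We build a normalized instance, with lengths in units of $\lambda\triangleq\theta\eta/\sqrt n$ and values in units of $A\triangleq\theta^4\epsilon\lambda$. Its smoothing radius is $\bar\eta=\sqrt n/\theta$, and its noise level is $\bar\nu=\nu/A$. Let $H$ be the largest integer with $4\theta^42^HA\le\Delta$, and set
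$$
T=2^H-1,\quad m=\Big\lfloor\frac n{2H}\Big\rfloor,\quad N=2^{H-2}\big(1+\lfloor m\bar\nu^2\rfloor\big),\quad\rho=\theta^3,\quad\Lambda=200\theta .
$$
Then $2\le H\le\theta$ and $m\ge n/(4\theta)\ge\theta^6$. Also $n,T,N\le e^\theta$, and
$$
1+\Lambda(2H+1)<\rho/2. \tag{5}
$$

The instance consists of many stages that must be passed in order. A costly stage hides a Gaussian vector $g$. Descent over a box leads to the vertex in direction $\operatorname{sign}(g)$, and this vertex is correlated with $\sin(\theta g)$, taken coordinatewise. Later stages stay invisible until a query has such a correlation. We show that $m\bar\nu^2$ noisy linear measurements of $g$ are too few to produce one.

*Order of the stages.* Number the nodes of a complete binary tree with $H$ levels by $1,\dots,T$ in postorder (left subtree, right subtree, root). Let $\operatorname{ht}(a)$ be the height of node $a$, with leaves at height $0$, and put $\rho_a=2^{\operatorname{ht}(a)}\rho$. The subtree of $a$ is an interval $\{a^-+1,\dots,a\}$, and the numbers $\rho_i$ over this interval sum to $(\operatorname{ht}(a)+1)\rho_a$.

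The *type* of a node is its height together with its side, left or right. The root counts as a left child with parent $\infty$. Let $\mathcal L$ be the set of the $2^{H-2}$ right leaves. For $0\le k\le T$, define
$$
P(k)\triangleq\{a\le k:\operatorname{parent}(a)>k\}.
$$
The set $P(a^-)$ consists of the left siblings of $a$ and of its ancestors. Adding the children of $a$ to it gives $P(a-1)$. The following facts follow from this description.

- **(T1)** $\rho_{a+1}\le2\rho_a$ for $a<T$. The node $a^-+1$ is a leaf, and $a^-\notin\mathcal L$.
- **(T2)** $P(a)=P(a^-)\cup\{a\}$. If $a^-\le k<\operatorname{parent}(a)$, then $P(a^-)\subseteq P(k)$.
- **(T3)** The nodes of $P(k)$ have distinct types. For $k<T$, none has the type of $k+1$.
- **(T4)** If $k>k_0$, then $P(k)$ contains $k_0+1$ or one of its ancestors.

*The box.* Reserve $2H$ disjoint groups of $m$ coordinates, called registers. There is one for each of the $2H-1$ types and one extra. The box $\bar{\mathcal X}$ restricts the coordinates in the register of node $a$ to $[-\rho_a/\sqrt m,\rho_a/\sqrt m]$, and those in the extra register to $[-\rho/\sqrt m,\rho/\sqrt m]$. Any remaining coordinates lie in $[-1,1]$ and play no role.

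For $z\in\mathbb R^n$, clip each coordinate to its interval enlarged by $1$ at both ends. Write $\bar z^a$ for the clipped register of $a$, and $\bar z^\star$ for the clipped extra register. Then
$$
\|\bar z^a\|_\infty\le2\rho_a/\theta^3,\qquad\|\bar z^\star\|_\infty\le2. \tag{6}
$$

*The objective.* Independently draw $u_a$ uniformly from $\{\pm1\}^m$ for each node $a$, and $g_k\sim N(0,I_m)$ for each $k\in\mathcal L$. Define
$$
s_a(z)=\frac{u_a^T\bar z^a}{\sqrt m},\qquad h_k(z)=\frac{g_k^T\bar z^\star}{\sqrt m},\qquad t_k(z)=\frac{\sin(\theta g_k)^T\bar z^\star}{\sqrt m}.
$$
Let $e_a$ be $\rho_a-s_a$ clipped to $[-1,3\rho_a]$, and let $e_{T+1}=0$. For $k\in\mathcal L$, put
$$
p_k=\Lambda\Big[\frac{\theta^2}4-t_k\Big]_+,\qquad
\chi_k=\min\Big\{1,\ \frac4\rho\Big[s_k-\max\Big\{\frac\rho2,\max_{i\in\mathcal L\setminus\{k\}}s_i\Big\}\Big]_+\Big\}.
$$
For $k\notin\mathcal L$, put $p_k=0$. At any point, at most one $\chi_k$ is nonzero. Finally, define
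$$
\phi_k=-6\sum_{a\le k}\rho_a+e_{k+1}+\Lambda\sum_{a\in P(k)}e_a+p_k,\qquad
\bar f=\min_{0\le k\le T}\phi_k-\frac1{200}\sum_{k\in\mathcal L}\chi_kh_k .
$$

Call the draw *good* if, for all $a\ne a'$ and $k\in\mathcal L$,
$$
u_a^Tu_{a'}\le\frac m4,\qquad\|g_k\|\le2\sqrt m,\qquad\frac1m\sum_{i=1}^m\sin(\theta|g_{k,i}|)\ge\frac{0.4}\theta. \tag{7}
$$
With $\varphi$ the standard normal density, integration by parts gives
$$
\theta\,\mathbb E\sin(\theta|g_{k,i}|)=2\int_0^\infty(1-\cos\theta t)\,t\varphi(t)\,dt .
$$
This tends to $\sqrt{2/\pi}>1/2$ as $\theta\to\infty$. By Hoeffding's inequality and Gaussian concentration, a draw fails to be good with probability at most $T^2e^{-m/32}+Te^{-m/2}+Te^{-m/(200\theta^2)}\le1/8$.

**Lemma 8 (Geometry of the instance).** For a good draw, the following hold.

(i) $\bar f$ is $\sqrt n$-Lipschitz, and $\bar f_{\bar\eta}$ varies by at most $4\theta^42^H$ over $\bar{\mathcal X}$.

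(ii) If $x\in\bar{\mathcal X}$ and $e_T(x)>\rho_T/8$, then $\operatorname{dist}(0,\nabla\bar f_{\bar\eta}(x)+\mathcal N_{\bar{\mathcal X}}(x))\ge\theta^{-3}$.

*Proof.* (i) By (5), each $\phi_k$ is $\rho/2$-Lipschitz. Each $h_k$ is $2$-Lipschitz and bounded by $4\sqrt m$, and each $\chi_k$ is $8/\rho$-Lipschitz. At most two products $\chi_kh_k$ are nonzero at any pair of points. The Lipschitz constant of $\bar f$ is therefore at most $\rho/2+(2+32\sqrt m/\rho)/100\le\sqrt n$.

Let $\zeta$ be uniform on $\bar\eta\mathbb B$. Call $\zeta$ *typical* if its coordinates, and the unclipped linear forms defining $s_a,h_k,t_k$ evaluated at $\zeta$, all lie in $(-1,1)$. These forms have norm at most $2$. By Lemma 1(ii), $\zeta$ is atypical with probability at most $2(n+3T)e^{-\theta^2/8}\le e^{-2\theta}$.

Let $x\in\bar{\mathcal X}$, so that $e_a(x)\in[0,2\rho_a]$, and let $\zeta$ be typical. No clipping of coordinates or of the $e_a$ is active near $x+\zeta$, and
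$$
|\phi_k(x+\zeta)-\phi_k(x)|<\rho/2,\qquad|h_k(x+\zeta)|<3\rho. \tag{8}
$$
Since $6\sum_{a\le T}\rho_a=3H2^H\rho$, both $\bar f(x)$ and $\bar f(x+\zeta)$ lie in $[-3H2^H\rho-\rho,\,4\rho]$. For atypical $\zeta$, the value leaves this interval by at most $\sqrt n\,\bar\eta\le n$. This affects the mean by at most $1$, and (i) follows.

(ii) For distinct nodes $a,a'$ of the same type, (7) gives
$$
s_a(x)+s_{a'}(x)\le\frac{\rho_a}m\|u_a+u_{a'}\|_1\le\frac54\rho_a. \tag{9}
$$
Call $a$ *held* if $e_a(x)\le\rho_a/8$. By (9), at most one node of each type is held. Let
$$
\mathcal C=\{k:\phi_k(x)<\min_i\phi_i(x)+\rho\}.
$$
By (8), only indices in $\mathcal C$ attain the minimum near $x+\zeta$ when $\zeta$ is typical.

If $k\in\mathcal C$, then every $a\in P(k)$ is held. Indeed, the nodes $a^-+1,\dots,k$ lie in the subtrees of $a$ and its sibling. By (T1) and (T2),
$$
\rho>\phi_k(x)-\phi_{a^-}(x)\ge\Lambda e_a(x)-12H\rho_a-2\rho,
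$$
which implies $e_a(x)\le\rho_a/8$. In particular, $T\notin\mathcal C$.

We now find one feasible direction $d$ at $x$ along which $\bar f$ decreases near $x+\zeta$ for every typical $\zeta$.

*Case 1: some $k\in\mathcal L$ is held and $p_k(x)>0$.* By (9), $\chi_k=1$ near $x+\zeta$. No other right leaf belongs to $\mathcal C$, since it would be held. Let $d$ be supported on the extra register and move that register of $x$ to $\rho\operatorname{sign}(g_k)/\sqrt m$. Then $\|d\|\le2\rho$.

By (7), $t_k\ge0.4\theta^2$ at this vertex, while $t_k(x)<\theta^2/4$. So $t_k$ increases along $d$ at rate at least $\theta^2/10$, and no $\phi_i$ with $i\in\mathcal C$ increases. In each coordinate,
$$
g_{k,i}d_i=|g_{k,i}||d_i|\ge\theta^{-1}\sin(\theta g_{k,i})\,d_i .
$$
Hence $h_k$ increases at rate at least $\theta/10$. It follows that $\bar f$ decreases at rate at least $\theta/2000\ge\|d\|/(4000\theta^2)$.

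*Case 2: $p_k(x)=0$ for every held node $k$.* Let $k_0=\min\mathcal C<T$. Let $a$ be $k_0+1$ or one of its ancestors, so that $a^-\le k_0<a$. By (T1) and (T2),
$$
\phi_a(x)-\phi_{k_0}(x)\le-6\rho_a+4\rho_a+\Lambda e_a(x)+p_a(x).
$$
If $e_a(x)\le\rho_a/\Lambda$, then $a$ is held and the right side is at most $-\rho$. This contradicts $k_0\in\mathcal C$. Thus $e_a(x)>\rho_a/\Lambda$.

Take the vector that moves the register of $a$ from its position in $x$ to $\rho_au_a/\sqrt m$, divide it by $e_a(x)$, and call the result $d_a$. Then
$$
\|d_a\|_1=\sqrt m,\qquad\|d_a\|_\infty\le2\Lambda/\sqrt m,\qquad\|d_a\|^2\le2\Lambda .
$$
Along $d_a$, the function $e_a$ decreases at rate $1$. For any $a'$ of the same type, $s_{a'}$ changes at rate at most $1$ in absolute value.

Let $\mathcal A$ be the set of held proper ancestors of $k_0+1$, and put
$$
d=\tfrac12d_{k_0+1}+\sum_{a\in\mathcal A}d_a .
$$
The summands occupy different registers, so $d$ is feasible and $\|d\|\le\sqrt{2\Lambda H}\le20\theta$.

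For $k\in\mathcal C$, a node of $P(k)$ with the type of some $a\in\mathcal A$ must equal $a$, since both are held. Together with (T3), this shows that $d$ moves no register of $P(k_0)$. So $\phi_{k_0}$ decreases at rate $1/2$.

Now let $k\in\mathcal C$ with $k>k_0$. If $k_0+1\in P(k)$, the derivative of $\phi_k$ along $d$ is at most $1-\Lambda/2$. Otherwise $P(k)$ meets $\mathcal A$ by (T4), and by (T3) the derivative is at most $1-\Lambda+\Lambda/2$. Thus $\min_k\phi_k$ decreases at rate at least $1/2$.

The functions $h_k$ are constant along $d$. By (8), the last term of $\bar f$ changes at rate at most $2(8/\rho)(3\rho)/200<1/4$. Hence $\bar f$ decreases at rate at least $1/4\ge\|d\|/(80\theta)$.

In either case, averaging over $\zeta$ by Lemma 1(i) gives
$$
-\frac{\nabla\bar f_{\bar\eta}(x)^Td}{\|d\|}\ge\frac{1-e^{-2\theta}}{4000\theta^2}-\sqrt n\,e^{-2\theta}\ge\theta^{-3}.
$$
Lemma 2(iii) completes the proof. ∎

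**Lemma 9 (Cost of the stages).** Suppose an algorithm makes $N$ queries, each answered by $\bar f(z)$ plus independent $N(0,\bar\nu^2)$ noise. With probability at least $7/8$ over the draw and the run, its output satisfies $s_T(\hat x)\le\rho_T/2$.

*Proof.* For $k\in\mathcal L$, call $z$ *$k$-blind* if $t_k(z)\le\theta^2/8$ and $s_a(z)\le\rho_a/2$ for all $a>k$. By (T1) and (T2), on all of $\mathbb R^n$,
$$
\phi_a-\phi_{a^-}\ge\Lambda e_a+p_a-6(\operatorname{ht}(a)+1)\rho_a-1-3\rho .
$$
At a $k$-blind point, this is positive for $a>k$, because $\Lambda e_a\ge100\theta\rho_a$. It is also positive for $a=k$, because $p_k\ge25\rho$ and $e_k\ge-1$. So the minimum defining $\bar f$ is attained at an index below $k$. Moreover, right leaves $i>k$ have $\chi_i=0$ and do not affect the other weights.

Define $\bar f^k$ by restricting the minimum to indices below $k$, and by deleting all right leaves $i>k$ from the sum and from the weights. Then $\bar f=\bar f^k$ at every $k$-blind point. We can write
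$$
\bar f^k(z)=F(z)+w(z)^Tg_k,\qquad\|w(z)\|_\infty\le1/\sqrt m,
$$
where $F$ and $w$ depend only on $u_1,\dots,u_k$ and on the $g_i$ with $i<k$.

Consider a modified run with one epoch of $1+\lfloor m\bar\nu^2\rfloor$ queries for each $k\in\mathcal L$, in increasing order. In epoch $k$, answer with $\bar f^k$ in place of $\bar f$, using the same noise. Before a query in this epoch, condition on the algorithm's random seed, all previous answers, $u_1,\dots,u_k$, and the $g_i$ with $i<k$. The next query $z$ is then fixed.

The vectors $u_a$ with $a>k$ are still uniform. By (6) and Hoeffding's inequality, $s_a(z)>\rho_a/2$ has probability at most $e^{-\theta^6/32}$.

By Bayes' formula, $g_k$ is conditionally Gaussian with precision matrix
$$
I+\bar\nu^{-2}\sum_jw(z_j)w(z_j)^T,
$$
where the sum runs over the earlier queries of this epoch. There are at most $m\bar\nu^2$ of them, so every diagonal entry is at most $2$. Given its other coordinates, $g_{k,i}$ is therefore Gaussian with variance at least $1/2$. The conditional mean of $\sin(\theta g_{k,i})$ then has absolute value at most $e^{-\theta^2/4}$. By the tower property, the same bound holds when, among the coordinates, we condition only on $g_{k,1},\dots,g_{k,i-1}$.

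Consequently, $t_k(z)$ is a sum of $m$ martingale differences bounded by $4/\sqrt m$, plus a term bounded by $2\sqrt m\,e^{-\theta^2/4}\le1$. Azuma's inequality gives
$$
\mathbb P\big(t_k(z)>\theta^2/8\big)\le\exp\big(-(\theta^2/8-1)^2/32\big)\le e^{-\theta^2}.
$$

The whole modified run is independent of $u_T$, so the Hoeffding bound also applies to its output. Outside an event of probability at most $(N+1)(T+1)e^{-\theta^2}\le1/8$, every query in epoch $k$ is $k$-blind for each $k$, and $s_T(\hat x)\le\rho_T/2$. In that case the modified run coincides with the true run. ∎

**Theorem 2 (Lower bound on sample complexity).** Suppose (4) holds. There is a box $\mathcal X\subset\mathbb R^n$ containing $x_0=0$ with the following property. For every algorithm that makes at most
$$
\frac{n^{5/2}\nu^2\Delta}{\theta^{21}\,\eta^3\epsilon^3}
$$
evaluations, there is an instance satisfying the conditions of Assumption 1 on all of $\mathbb R^n$, with $f_\eta(0)-f_\eta^*\le\Delta$, such that
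$$
\mathbb E\|G_{\eta,\beta}(\hat x)\|>\epsilon\qquad\text{for every }\beta\ge\sqrt nL_0/\eta .
$$

*Proof.* Put $\mathcal X=\lambda\bar{\mathcal X}$ and $f(x)=A\bar f(x/\lambda)$, so that $f_\eta(x)=A\bar f_{\bar\eta}(x/\lambda)$. For a good draw, Lemma 8(i) and (4) show that $f$ is $L_0$-Lipschitz and that the gap is at most $\Delta$. The maximality of $H$ gives
$$
N\ge\frac\Delta{32\theta^4A}\cdot\frac n{4\theta}\cdot\frac{\nu^2}{A^2}=\frac{n^{5/2}\nu^2\Delta}{128\,\theta^{20}\eta^3\epsilon^3}.
$$
We may therefore assume that the algorithm makes exactly $N$ queries and never repeats a pair $(z,j)$.

First answer all queries with independent $N(0,\nu^2)$ noise. By Lemma 9 and averaging, there is a good draw for which $s_T(\hat x/\lambda)\le\rho_T/2$ with probability at least $3/4$. Fix that draw.

Next we realize the noise by sample functions. Partition $\mathbb R^n$ into cubes of side $\kappa$. Let $\tilde f(z,\omega)-f(z)$ be constant on each cube, with independent $N(0,\nu^2)$ values on different cubes. This oracle satisfies Assumption 1. It can be coupled with the independent noise until two distinct points in one cube are queried with the same index. The run with independent noise has finitely many queries, so the probability of this event tends to zero as $\kappa\to0$. For small enough $\kappa$, we thus have $s_T(\hat x/\lambda)\le\rho_T/2$ with probability at least $1/2$.

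On this event, let $x^+=\Pi_{\mathcal X}[\hat x-\beta^{-1}\nabla f_\eta(\hat x)]$. Since $\|x^+-\hat x\|\le L_0/\beta\le\lambda$, we have $e_T(x^+/\lambda)\ge\rho_T/2-1>\rho_T/8$. Lemmas 8(ii) and 2(ii) give
$$
\theta\epsilon=(A/\lambda)\,\theta^{-3}\le\mathcal R_\eta(x^+)\le2\|G_{\eta,\beta}(\hat x)\| .
$$
Hence $\mathbb E\|G_{\eta,\beta}(\hat x)\|\ge\theta\epsilon/4>\epsilon$. ∎

**Remark 2.** (i) The residual parameters allowed in [1, Theorem 1] satisfy $\beta>nL_0/\eta$, so Theorem 2 covers all of them. (ii) Under (4) and $\eta\le\sqrt n\min\{\nu,\Delta\}/L_0$, Theorems 1 and 2 agree up to a factor $C\theta^{21}$. We have not tried to reduce this logarithmic factor. (iii) Theorem 2 concerns the residual of $f_\eta$. We do not claim that (2) is optimal for the weaker Goldstein criterion.

## 6. Concluding remarks

When only the mean is Lipschitz and sampled values have bounded variance, order $\epsilon^{-3}$ evaluations suffice to bring the smoothed residual below $\epsilon$, in place of order $\epsilon^{-4}$. In the regime of Remark 2(ii), the minimax sample complexity is
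$$
\tilde\Theta\big(n^{5/2}\nu^2\Delta\,\eta^{-3}\epsilon^{-3}\big).
$$
We do not know whether this rate can be attained with arithmetic and projection costs polynomial in $n$. The lower bound uses the vertices of the box, so the optimal power of $n$ without constraints also remains open.
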